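\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^{\top}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}

\title{Deleting one node yields the learning curves of a graph convolution network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Pan, Hu and Dokmani\'c found the limiting training risk, test risk and accuracy of a one-layer graph convolution network on the contextual stochastic block model. Their derivation uses the replica method and a conjectured equivalence between binary and Gaussian adjacency matrices. We prove their formulas by deleting a single node. The deletion gives four scalar linear equations. Using them three times reduces the learning curves to the root of one cubic. The same argument covers directed and undirected graphs, binary and Gaussian edges, and mean degrees that diverge arbitrarily slowly, so the one-hop case of the conjecture follows as a by-product. The proof uses three textbook inequalities and no limiting spectral law or universality theorem.
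\end{abstract}

\noindent\textbf{Keywords:} graph convolution $|$ double descent $|$ stochastic block model $|$ cavity method

\medskip
\noindent\textbf{Significance.} Exact learning curves explain when additional labels make a graph neural network worse. For the basic model of this effect, the curves were obtained by a heuristic calculation. We give a short proof that works directly with the sparse graph and makes the curves explicit at every level of regularization.

\bigskip

A graph convolution network (GCN) predicts the label of a node by aggregating the features of its neighbors. Its error depends on the noise in the graph, the noise in the features, and the number of revealed labels. Shi, Pan, Hu and Dokmani\'c \cite{shi} quantified this dependence for a one-layer network trained by ridge regression on the contextual stochastic block model (CSBM) \cite{csbm}. Their main result expresses both risks and the accuracy through the critical point of a six-variable free energy. In the ridgeless limit it gives a closed form that displays double descent.

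They offer two routes to this result. The first is a replica computation, which they describe as non-rigorous. The second assumes that the graph may be replaced by a Gaussian matrix. It is outlined for the training error of a fully labeled directed graph, and it needs the spectral law of a product of random matrices and the limits of 25 bilinear forms.

We take a more direct route. We delete one node, together with its edges, features and label, and ask what happens when it is put back. Ridge regression is linear, so the answer is a small linear system. This system determines the resolvent traces, the order parameters and the distribution of the predictions. At no point do we compare one random graph ensemble with another.

\subsection*{Outline}
Section~\ref{sec:mot} describes the obstacles to a proof. Section~\ref{sec:model} states the theorem and Section~\ref{sec:phen} reads off its consequences. Section~\ref{sec:disc} discusses earlier work. The whole proof is in Section~\ref{sec:proof}. Appendix~\ref{app:saddle} checks that our explicit parameters are the critical point of \cite{shi}. Appendices~\ref{app:zero} and~\ref{app:loop} are supplements on exactly zero regularization and on self-loops.

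\section{Motivation: three obstacles}\label{sec:mot}

Three things separate this problem from ordinary ridge regression.

First, in an undirected graph the edges of a test node also enter the training data, so its prediction contains a feedback term. We will see that the coefficient $t$ of this term satisfies, in the limit, an equation $t=-Ct$ with $C\ge0$. It therefore vanishes.

Second, if the mean degree $d$ grows slowly, even the centered and rescaled adjacency matrix has unbounded norm. We place the graph in the skew-symmetric part of a linear system, whose inverse is then bounded for every graph.

Third, the adjacency matrix is not centered, and its mean has an eigenvalue $\sqrt d\to\infty$. This eigenvalue acts as an intercept, and the intercept vanishes because the classes are balanced.

\section{A precise statement for a one-layer GCN on the CSBM}\label{sec:model}

\subsection*{The data}
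Fix $\lambda\in\R$, $\mu\ge0$, $\gamma>0$ and $\tau\in(0,1)$. The labels $y\in\{\pm1\}^N$ satisfy $\one\T y=0$. The features are $X=\sqrt{\mu/N}\,yu\T+\Xi\in\R^{N\times F}$, where $N/F\to\gamma$ and all entries of $u$ and $\Xi$ are independent $\mathcal N(0,1/F)$. Equivalently,
\begin{equation}\label{eq:X}
\text{the columns of $X$ are independent with law }\ \mathcal N\big(0,(I+\mu yy\T/N)/F\big).
\end{equation}

The matrix $A$ is independent of $X$ and comes from one of the four ensembles of \cite{shi}. Its entries are either all independent (\emph{directed}) or independent subject to $A=A\T$ (\emph{undirected}). In the \emph{binary} ensembles $\sqrt d\,A_{ij}$ is Bernoulli with mean $(d+\lambda\sqrt d\,y_iy_j)/N$, where $d\to\infty$ and $d/N\to0$. In the \emph{Gaussian} ensembles $A_{ij}$ has mean $\lambda y_iy_j/N$ and variance $1/N$, or $2/N$ on the undirected diagonal. In all four cases
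\begin{equation}\label{eq:A}
A=\frac{\kappa}{N}\one\one\T+\frac{\lambda}{N}yy\T+W,
\end{equation}
with $\kappa=\sqrt d$ or $\kappa=0$ and with $W$ centered. Uniformly in the indices,
\begin{equation}\label{eq:W}
N\E W_{ij}^2\to1\quad(i\ne j),\qquad N\E W_{ii}^2\le C,\qquad N\E|W_{ij}|^k\to0\quad(k\ge3).
\end{equation}

\subsection*{The network and its risks}
The training set $S$ is a uniformly random set of $M$ nodes, independent of $(A,X)$, with $M/N\to\tau$. The network outputs $h=AXw$, where $w$ minimizes
\begin{equation}\label{eq:loss}
\frac1M\sum_{i\in S}\big(y_i-(AXw)_i\big)^2+\frac rN|w|^2 .
\end{equation}
The training and test risks are the averages of $(y_i-h_i)^2$ over $S$ and over its complement. The accuracy is the fraction of test nodes with $y_ih_i>0$.

\subsection*{The learning curves}
For $r>0$, let $\theta$ be the root in $(0,\min(\tau,1/\gamma))$ of
\begin{equation}\label{eq:cubic}
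\tau r\,\theta=(1-\theta)(\tau-\theta)(1-\gamma\theta).
\end{equation}
There is exactly one, since on this interval the left side increases from zero and the right side decreases to zero. Put
\begin{equation}\label{eq:aux}
\rho=\frac{(1+\mu)\theta}{1+\mu\theta},\qquad
\eta=\frac{\gamma(1-\theta)^2}{1-\gamma\theta^2},\qquad
\omega=\frac{\theta^2(1+\eta)}{\tau}.
\end{equation}
We have $0<\omega<1$, because $\theta-\tau\omega=\theta(1-\theta)(1-\gamma\theta)/(1-\gamma\theta^2)\ge0$. Finally, define
\begin{equation}\label{eq:star}
m^*=\frac{\lambda\rho}{1+\lambda^2\rho},\qquad
p^*=\frac{\big(1+\frac{\eta}{1+\mu}\big)(m^*)^2+\omega(1-\lambda m^*)^2}{1-\omega}>0,\qquad
q^*=\frac{\theta}{2(\tau-\theta)}.
\end{equation}

\begin{theorem}\label{thm}
Let $r>0$. In each of the four ensembles, the training risk, test risk and accuracy converge in $L^k$, for every finite $k$, to
\[
R_{\rm train}=\frac{(1-\lambda m^*)^2+p^*}{(1+2q^*)^2},\qquad
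R_{\rm test}=(1-\lambda m^*)^2+p^*,\qquad
\mathrm{ACC}=\frac12\Big(1+\erf\frac{\lambda m^*}{\sqrt{2p^*}}\Big).
\]
The assertion about the training risk also holds for $\tau=1$.
\end{theorem}

In particular, the expectations converge and the three quantities are self-averaging. The limits do not depend on the ensemble, which is Conjecture~1 of \cite{shi} for the filter $A$.

\section{Phenomenology of the cubic}\label{sec:phen}

\subsection*{The ridgeless limit}
Suppose $\gamma\tau>1$ and let $r\downarrow0$. Then $\theta\to1/\gamma$. At this value $\eta=\gamma-1$, $\omega=1/(\gamma\tau)$, $1+\eta/(1+\mu)=1/\rho=(\gamma+\mu)/(1+\mu)$ and $1/(1+2q^*)=1-\omega$. Since $(1-\lambda m^*)^2+(m^*)^2/\rho=1/(1+\lambda^2\rho)$, we obtain the closed forms of \cite{shi}:
\begin{equation}\label{eq:ridgeless}
R_{\rm train}\to\frac{(\gamma\tau-1)(\gamma+\mu)}{\gamma\tau\,(\gamma+\mu+\lambda^2(1+\mu))},\qquad
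R_{\rm test}\to\frac{\gamma\tau\,(\gamma+\mu)}{(\gamma\tau-1)(\gamma+\mu+\lambda^2(1+\mu))}.
\end{equation}
The interpolation peak is the point $\omega=1$. On the other side of the peak, where $\gamma\tau<1$, the ridgeless test risk and accuracy follow by putting $\theta=\tau$ in $m^*$ and $p^*$.

\subsection*{Strong regularization}
As $r\to\infty$ we have $\theta\to0$ and $\eta\to\gamma$, so
\[
\frac{\lambda m^*}{\sqrt{p^*}}\to\frac{\lambda^2\tau(1+\mu)}{\sqrt{\tau(1+\gamma)+\lambda^2\tau^2(1+\mu)(1+\gamma+\mu)}}.
\]
This agrees with the accuracy predicted by Duranthon and Zdeborov\'a \cite{dz1}.

\section{Discussion}\label{sec:disc}

\subsection*{Related work on GCNs}
The model and the form of the limits in Theorem~\ref{thm} are due to Shi et al.\ \cite{shi}. Duranthon and Zdeborov\'a extended the predictions to other convex losses \cite{dz1} and to deeper networks \cite{dz2}, again using replicas and Gaussian equivalence. Wang and Wang \cite{ww} analyze graph ridge regression rigorously, but for diverging signal-to-noise ratios. A recent survey is \cite{survey}. We know of no earlier complete proof of Theorem~\ref{thm}.

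General universality theorems offer another possible approach. They are available for regularized regression with independent design entries \cite{hs} and for message passing on sparse Wigner matrices \cite{wzf}. Neither applies as it stands to the minimizer of \eqref{eq:loss} with an uncentered graph, and one would still have to solve the Gaussian model afterwards.

\subsection*{Origins of the method}
Deleting a site is the cavity method of spin glass theory \cite{mpv}. Its leave-one-out form for regression was developed by El Karoui and coauthors \cite{ek1,ek2}. Concentration of quadratic forms and block linearization are standard in random matrix theory \cite{bs,lp}. Cubics such as \eqref{eq:cubic} are known for products of two random matrices \cite{dp}, and Rocks and Mehta \cite{rm} obtain one by a cavity calculation for linear random features. The ratio of the two risks is that of generalized cross-validation \cite{gcv}. Lemma~\ref{lem:avg} is a simple version of an argument that Chatterjee \cite{ch} used for mean-field equations.

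What we add is the observation that one deletion, which removes a row and a column of $A$ together with a row of $X$, closes all the equations and handles all three obstacles. We do not address the conjecture of \cite{shi} for filters of higher degree.

\section{Generalization in GCNs via node deletion}\label{sec:proof}

\subsection*{Conventions and tools}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_k$ for the $L^k$ norm. For $f\in\R^N$ let $\av f=N^{-1}\sum_jf_j$, with products inside the brackets taken entrywise. Let $s$ be the indicator vector of $S$ and $P=\operatorname{diag}(s)$.

Our random variables may be indexed by nodes. We call $Y$ \emph{bounded}, and write $Y=O(1)$, if for every $k$ the norm $\|Y\|_k$ stays bounded as $N\to\infty$, uniformly over the nodes. We write $Y\approx Z$ if in the same sense $\|Y-Z\|_k\to0$. For bounded variables this is equivalent to convergence in probability, uniformly over the nodes. Both notions are preserved by multiplying by a bounded variable, averaging over nodes, and taking conditional expectations. The uniform choice of $S$ is used only through $\av{sy}\approx0$.

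We use three textbook facts. In the first two, the $\zeta_j$ are independent and centered, and $V=\sum_j\E\zeta_j^2$.
\begin{itemize}
\item \emph{Rosenthal's inequality} \cite{petrov}. For $k\ge2$, $\E|\sum_j\zeta_j|^k\le C_k(V^{k/2}+\sum_j\E|\zeta_j|^k)$.
\item \emph{The Berry--Esseen inequality} \cite{petrov}. The distribution functions of $\sum_j\zeta_j$ and $\mathcal N(0,V)$ differ by at most $CV^{-3/2}\sum_j\E|\zeta_j|^3$.
\item \emph{Gaussian singular values} \cite{ds}. For $n_1\ge n_2$, all singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, with probability at least $1-2e^{-t^2/2}$.
\end{itemize}
By the last fact and \eqref{eq:X}, $\|X\|$ is bounded, and it exceeds a suitable constant only with exponentially small probability.

\subsection*{One linear system}
Put $\Phi=PAX$ and $\varepsilon=rM/N$. For the minimizer $w$, let $\sigma=Xw$, so that $h=A\sigma$, and let $e=P(y-h)$. We regard $\R^N$ and $\R^F$ as orthogonal subspaces of $\R^{N+F}$. The normal equations for $z=(e,w)$ are
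\begin{equation}\label{eq:H}
Hz=Py,\qquad
H=\begin{pmatrix}I&\Phi\\-\Phi\T&\varepsilon I\end{pmatrix},\qquad
Q:=H^{-1}=\begin{pmatrix}K&-\Phi G\\G\Phi\T&G\end{pmatrix},
\end{equation}
where $G=(\Phi\T\Phi+\varepsilon I)^{-1}$ and $K=I-\Phi G\Phi\T$ are positive definite. Since $f\T Hf\ge\min(1,\varepsilon)|f|^2$, we have $\|Q\|\le C$ and $|z|\le C\sqrt N$.

\subsection*{Deleting a node}
Fix a node $i$. A prime marks a quantity computed after setting to zero row and column $i$ of $A$, row $i$ of $X$, and $s_i$. We call $(S,A',X')$ the \emph{cavity}, and $\E_i$ denotes expectation given the cavity.

Let $\delta$ be the $i$th basis vector of $\R^N$ and let $x$ be row $i$ of $X$. Let $a$ be row $i$ of $A$ and $b$ be column $i$ of $PA$, both with their $i$th entry set to zero. Row $i$ of $AX$ is $\phi=(X')\T a+A_{ii}x$. Then $\Phi=\Phi'+bx\T+s_i\delta\phi\T$, and so
\begin{equation}\label{eq:rank}
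H-H'=bx\T-xb\T+s_i(\delta\phi\T-\phi\delta\T).
\end{equation}
Also $\|Q'\|\le C$, $Q'\delta=(Q')\T\delta=\delta$ and $e_i'=\sigma_i'=0$.

Row and column $i$ of $A$ are independent of $(S,A',X)$. Gaussian conditioning in \eqref{eq:X} shows that, given the cavity,
\begin{equation}\label{eq:x}
x\sim\mathcal N\Big(\frac{\mu_Ny_i}{N}(X')\T y,\ \frac{1+\mu_N/N}{F}I\Big),\qquad
\mu_N=\frac{\mu}{1+\mu-\mu/N}.
\end{equation}
By \eqref{eq:A}, \eqref{eq:x} and $\kappa^2/N\to0$, the conditional means of $a,b,x$ have norms $\approx0$. Moreover $A_{ii}\approx0$. The norms $|a|,|b|,|x|,|\phi|$ are bounded; for the first two, apply Rosenthal's inequality to the centered squares of the entries of $W$.

Set $\iota=1$ for undirected graphs and $\iota=0$ for directed graphs.

\begin{lemma}\label{lem:forms}
Let $B$ be a matrix determined by the cavity, with $\|B\|=O(1)$. Whenever the dimensions match,
\[
x\T Bx\approx\frac{\tr B}F,\quad a\T Ba\approx\frac{\tr B}N,\quad
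b\T Bb\approx\frac{\tr PB}N,\quad b\T Ba\approx\iota\frac{\tr PB}N,\quad
x\T Ba\approx x\T Bb\approx0.
\]
\end{lemma}

\begin{proof}
All these forms are bounded, and we may subtract the conditional means from $a,b,x$. The right sides are then the conditional expectations, up to $\approx$. If $\iota=1$ then $b=Pa$, so every form involves either one vector or two conditionally independent vectors. For a vector $\zeta$ with independent centered entries,
\[
\operatorname{Var}(\zeta\T B\zeta)\le\|B\|^2\sum_j\E\zeta_j^4+2\max_j(\E\zeta_j^2)^2\tr BB\T .
\]
This is $o(1)\|B\|^2$ by \eqref{eq:W} and \eqref{eq:x}. For two independent vectors the variance is at most $CN^{-2}\tr BB\T\le C\|B\|^2/N$.
\end{proof}

The rest of the graph acts on node $i$ through three \emph{fields},
\[
\sigma^\circ=x\T w',\qquad h^\circ=a\T\sigma',\qquad v^\circ=b\T e'.
\]
The large eigenvalue in \eqref{eq:A} acts through two \emph{intercepts}, $\beta=\kappa\av\sigma$ and $\tilde\beta=\kappa\av e$.

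\begin{lemma}\label{lem:bound}
The fields, the intercepts, the norms $|z-z'|$ and $|\sigma-\sigma'|$, and all coordinates of $e,\sigma,e',\sigma'$ are bounded.
\end{lemma}

\begin{proof}
By \eqref{eq:x}, $x\T f$ is bounded whenever $f$ is determined by the cavity and $|f|=O(\sqrt N)$. This bounds $\sigma^\circ$. It also bounds the $i$th coordinate $|x|^2+x\T(X')\T\one$ of the vector $f_0=XX\T\one$.

\emph{Intercepts.} Let $\bar A=A-\kappa\one\one\T/N$. The vectors $s$ and $f_0$ are independent of $A$, so $\bar A\T s$ and $\bar Af_0$ have bounded coordinates by Rosenthal's inequality. Pairing the two block rows of \eqref{eq:H} with $\one$ and $X\T\one$ gives
\[
M\beta=s\T(y-e)-(\bar A\T s)\T\sigma,\qquad
|X\T\one|^2\,\tilde\beta=\varepsilon\one\T\sigma-(\bar Af_0)\T e .
\]
Both right sides are $O(N)$ by Cauchy--Schwarz. By \eqref{eq:X}, $F|X\T\one|^2/N$ is chi-squared with $F$ degrees of freedom, so $N/|X\T\one|^2$ is bounded. Hence $\beta$ and $\tilde\beta$ are bounded.

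\emph{The effect of the deletion.} By \eqref{eq:rank},
\begin{equation}\label{eq:diff}
z-z'=Q\big(s_i(y_i-h^\circ-A_{ii}\sigma^\circ)\delta-\sigma^\circ b+v^\circ x\big),\qquad
\sigma-\sigma'=X(w-w')+\sigma^\circ\delta .
\end{equation}
Fix $k\ge3$ and let $D=\max_i\big\||z-z'|\big\|_k$, which is finite. All our variables are $O(N^C)$. Inside an $L^k$ norm we may therefore replace a factor $\|X\|$ or $|x|\le\|X\|$ by a constant, at an additive cost $o(1)$. Thus \eqref{eq:diff} gives
\[
D\le C\max_i\big(1+\|h^\circ\|_k+\|v^\circ\|_k\big),\qquad \big\||\sigma-\sigma'|\big\|_k\le C(1+D).
\]
Since $e_i'=\sigma_i'=0$ and $i$ is arbitrary, every coordinate of $e$ and $\sigma$ has $L^k$ norm at most $C(1+D)$. The same then holds for $e'$ and $\sigma'$. Now write
\[
h^\circ=\beta+\lambda y_i\av{y\sigma'}+\kappa\av{\sigma'-\sigma}+\sum_jW_{ij}\sigma_j' .
\]
The first two terms are bounded. The third is at most $\kappa N^{-1/2}|\sigma-\sigma'|$ in absolute value. By Rosenthal's inequality given the cavity, the $k$th moment of the fourth is at most $C\,\E\av{(\sigma')^2}^{k/2}+o(1)\max_j\E|\sigma_j'|^k$, and $\av{(\sigma')^2}\le C\|X\|^2$. Hence $\|h^\circ\|_k\le C+o(1)D$.

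The same argument with $\tilde\beta$ and $e'$ gives $\|v^\circ\|_k\le C+o(1)D$. So $D\le C+o(1)D$, which bounds $D$ and proves all the claims.
\end{proof}

\subsection*{Four scalar equations}
Define the bounded traces
\[
g=\frac{\tr G}F,\qquad \nu=\frac{\tr PK}N,\qquad \chi=\frac{\tr XGX\T}N,\qquad t=\frac{\tr\Phi GX\T}N .
\]
The first three are nonnegative. Each differs from its primed version by $O(1/N)$, because $Q-Q'$, $X-X'$ and $P-P'$ have bounded norm and rank at most four. Lemma~\ref{lem:forms} therefore gives
\[
x\T Q'x\approx g,\qquad b\T Q'b\approx\nu,\qquad \phi\T Q'\phi\approx\chi,\qquad \phi\T Q'b=-b\T Q'\phi\approx\iota t .
\]
It also shows that the $Q'$-pairings of $x$ with $b$ or $\phi$, in either order, are $\approx0$.

Given $f\in\R^{N+F}$, abbreviate $[v]=v\T Qf$ and $[v]'=v\T Q'f$. The identity $Q=Q'-Q'(H-H')Q$ reads
\begin{equation}\label{eq:res}
Qf=Q'f-[x]\,Q'b+[b]\,Q'x-s_i[\phi]\,\delta+s_i[\delta]\,Q'\phi .
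\end{equation}
Pair it with $x,b,\phi,\delta$, and note that $\delta$ is orthogonal to the other three. If $[x],[b],[\phi],[\delta]$ are bounded, we get
\begin{equation}\label{eq:four}
\boxed{\begin{aligned}
{}[x]&\approx[x]'+g[b], &\qquad [b]&\approx[b]'-\nu[x]-s_i\iota t[\delta],\\
{}[\delta]&=[\delta]'-s_i[\phi], &\qquad [\phi]&\approx[\phi]'+s_i\chi[\delta]-\iota t[x].
\end{aligned}}
\end{equation}
We use these equations with $f=s_i\delta$, with $f=x$, and with $f=Py$.

\subsection*{The cubic}
\emph{Take $f=s_i\delta$.} Then $[\delta]'=s_i$ and the other primed brackets vanish. The node average of $[\delta]=s_iK_{ii}$ is $\nu$, and that of $[x]=(\Phi GX\T)_{ii}$ is $t$. The first line of \eqref{eq:four} gives $(1+g\nu)[x]\approx-\iota gt[\delta]$. Averaging over $i$, we find $(1+g\nu+\iota g\nu)\,t\approx0$, and hence
\[
t\approx0 .
\]
From now on, directed and undirected graphs obey the same equations. The second line of \eqref{eq:four} gives $(1+\chi)[\delta]\approx s_i$, whose average is $(1+\chi)\nu\approx\tau$.

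\emph{Take $f=x$.} Then $[x]'\approx g$ and $[b]'\approx0$, while $[x]=x\T Gx$ has average $\chi$. The first line of \eqref{eq:four} gives $(1+g\nu)\chi\approx g$.

Let $\theta_N=N^{-1}\tr\Phi G\Phi\T$, which lies in $[0,\min(M,F)/N]$. The definitions of $K$ and $G$ give
\[
\nu=M/N-\theta_N,\qquad \varepsilon g=1-N\theta_N/F .
\]
Thus $\nu\chi\approx\tau-\nu\approx\theta_N$. Multiplying $(1+g\nu)\chi\approx g$ by $\nu$ gives $\theta_N\approx g\nu(1-\theta_N)$. Multiplying this by $\varepsilon$ shows that $\theta_N$ satisfies \eqref{eq:cubic} up to $\approx$. Since the root is unique, $\theta_N\approx\theta$.

It follows that $\nu,g,\chi$ converge to positive constants. We use the same letters for these limits, which satisfy
\begin{equation}\label{eq:limits}
\nu=\tau-\theta,\qquad \frac1{1+g\nu}=1-\theta,\qquad 1+\chi=\frac\tau\nu=1+2q^* .
\end{equation}

\subsection*{The order parameters}
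\emph{Take $f=Py$.} Then $Qf=z$ and $Q'f=z'+s_iy_i\delta$, so all brackets are bounded by Lemma~\ref{lem:bound}. We have $[x]=\sigma_i$, $[\phi]=h_i$ and $[\delta]=e_i$. The primed brackets are $[x]'=\sigma^\circ$, $[b]'=v^\circ$, $[\phi]'\approx h^\circ$ and $[\delta]'=s_iy_i$. Solving \eqref{eq:four} gives
\begin{equation}\label{eq:local}
\sigma_i\approx(1-\theta)(\sigma^\circ+gv^\circ),\qquad
e_i\approx s_i\frac\nu\tau(y_i-h^\circ),\qquad
(1-s_i)h_i\approx(1-s_i)h^\circ .
\end{equation}

To average these relations we need a law of large numbers. Call a bounded variable $Y$ \emph{stable} if $Y\approx\E_iY$. This holds whenever $Y\approx Y'$. Stability is preserved by sums, products and $\approx$.

\begin{lemma}\label{lem:avg}
If the $\psi_i$ are bounded and $\Delta=N^{-1}\sum_i(\psi_i-\E_i\psi_i)$ is stable, then $\Delta\approx0$.
\end{lemma}

\begin{proof}
$\E\Delta^2=N^{-1}\sum_i\E\big[(\psi_i-\E_i\psi_i)(\Delta-\E_i\Delta)\big]\to0$.
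\end{proof}

Put
\[
m=\av{y\sigma},\qquad p=\av{\sigma^2},\qquad \ell=\av{ye},\qquad n=|w|^2/N,\qquad R=(1-\lambda m)^2+p .
\]
By Lemma~\ref{lem:bound}, each of these is $\approx$ its primed version, and so is stable. The same is true of $\av\sigma,\av e,\av{e^2}$ and, since $\kappa^2/N\to0$, of $\beta$ and $\tilde\beta$. By \eqref{eq:A}, \eqref{eq:W} and \eqref{eq:x}, the fields have the following conditional moments, up to $\approx$:
\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
&\sigma^\circ&v^\circ&h^\circ\\\hline
\text{mean}&y_i\mu m/(1+\mu)&\tilde\beta+y_i\lambda\ell&\beta+y_i\lambda m\\
\text{variance}&\gamma n&\av{e^2}&p
\end{array}
\end{equation}
Moreover, $\sigma^\circ$ and $v^\circ$ are conditionally independent.

Let $\psi_i$ be any of $\sigma_i,y_i\sigma_i,\sigma_i^2,e_i,y_ie_i,e_i^2$. By \eqref{eq:local} and \eqref{eq:table}, the average of $\E_i\psi_i$ is $\approx$ a polynomial in stable variables, so Lemma~\ref{lem:avg} applies. Since $\av y=0$ and $\av{sy}\approx0$, the choices $\sigma_i$ and $e_i$ give
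\[
\av\sigma\approx(1-\theta)g\tilde\beta,\qquad \av e\approx-\nu\beta .
\]
For binary graphs the left sides equal $\beta/\sqrt d$ and $\tilde\beta/\sqrt d$, which are $\approx0$. Hence $\beta\approx\tilde\beta\approx0$. For Gaussian graphs both intercepts are zero by definition.

Using $(1-\theta)g\nu=\theta$, the other four choices give, in turn,
\begin{align}
\ell&\approx\nu(1-\lambda m), & m&\approx\frac{(1-\theta)\mu}{1+\mu}\,m+\theta\lambda(1-\lambda m),\label{eq:first}\\
\av{e^2}&\approx\nu^2R/\tau, & p&\approx m^2+\gamma(1-\theta)^2n+\theta^2R/\tau.\label{eq:second}
\end{align}
In the last relation we used $\E_i\sigma_i\approx y_im$, which follows from \eqref{eq:local}--\eqref{eq:first}.

It remains to solve these equations. The relation for $m$ says $m\approx\lambda\rho(1-\lambda m)$, so $m\approx m^*$. It also gives $1-\lambda m\approx R-p+m^2/\rho$. Pairing \eqref{eq:H} with $z$ gives the exact identity $\varepsilon n=\ell-\av{e^2}$. Multiply this by $\theta/\nu$ and use \eqref{eq:cubic} to obtain
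\[
(1-\theta)(1-\gamma\theta)\,n\approx\frac{\theta^2R}\tau-\theta(p-m^2)+\frac{(1-\theta)m^2}{1+\mu}.
\]
Substituting $p-m^2$ from \eqref{eq:second} yields $(1-\gamma\theta^2)n\approx\theta^2R/\tau+m^2/(1+\mu)$. With this value of $n$, \eqref{eq:second} becomes
\begin{equation}\label{eq:p}
p\approx\Big(1+\frac\eta{1+\mu}\Big)m^2+\omega R .
\end{equation}
Since $\omega<1$, we conclude that $p\approx p^*$. The training risk is $N\av{e^2}/M\approx(\nu/\tau)^2R$, which by \eqref{eq:limits} is the first formula of Theorem~\ref{thm}. So far we have not used $\tau<1$.

\subsection*{The test nodes}
Given the cavity, $h^\circ$ is a sum of independent terms. By \eqref{eq:W} and Lemma~\ref{lem:bound}, $\sum_j|\sigma_j'|^3\,\E|W_{ij}|^3\approx0$. Let $Z\sim\mathcal N(\lambda m^*,p^*)$ and $\psi_i=(1-s_i)\psi(y_ih_i)$. For a bounded Lipschitz function $\psi$, the Berry--Esseen inequality, \eqref{eq:local} and \eqref{eq:table} give
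\[
\E_i\psi_i\approx(1-s_i)\,\E\psi(Z).
\]
For $\psi(v)=(1-v)^2$ the same relation follows from \eqref{eq:local} and \eqref{eq:table} alone.

We check that $N^{-1}\sum_j\psi_j$ is stable. For $j\neq i$, let $f$ be row $j$ of $A'$. Lemma~\ref{lem:forms} with $B=ff\T$ gives $a\T f\approx0$, so $(AA\T)_{ij}=a\T f+A_{ii}A_{ji}\approx0$. The diagonal entries of $AA\T$ are bounded. Therefore
\[
\|A\|^4/N^2\le N^{-2}\sum_{i,j}(AA\T)_{ij}^2\approx0 .
\]
Since $h-h'=A(\sigma-\sigma')+h^\circ\delta$, we get $|h-h'|/\sqrt N\approx0$. As the coordinates of $h$ are bounded, stability follows for both kinds of $\psi$.

By Lemma~\ref{lem:avg}, the average of $\psi(y_ih_i)$ over the test nodes is $\approx\E\psi(Z)$. The quadratic $\psi$ gives the test risk. Since $p^*>0$, squeezing the indicator of $(0,\infty)$ between Lipschitz functions shows that the accuracy is $\approx\mathbb P(Z>0)$. This proves Theorem~\ref{thm}.\qed

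\section{Conclusion}
The learning curves of a one-layer GCN follow from the four equations \eqref{eq:four}. Two right-hand sides give the cubic, and a third gives the risks and the accuracy. The edge distribution enters only through \eqref{eq:A} and \eqref{eq:W}, which explains why binary and Gaussian graphs behave alike. Symmetry enters only through the trace $t$, which vanishes. For deeper filters a deletion still has bounded rank, but more traces appear, and we leave their analysis open.

\appendix

\section{Agreement with the replica saddle point}\label{app:saddle}

Shi et al.\ define $(m^*,p^*,q^*)$ through a critical point of a free energy. With the source terms set to zero, this free energy is
\[
\mathcal F=-\frac{\tau R}{1+2q}+\frac{\hat qp+q\hat p}2+m\hat m+\frac{\hat m^2\varrho-\hat p\,\vartheta}{2\hat q},\qquad R=(1-\lambda m)^2+p .
\]
The first term is their $C(m,p,q)$ after rescaling and simplification. (We take it from their formula for $C$, because its later abbreviation through a function $g$ has misprinted signs.) In the last term,
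\[
\vartheta=\frac{1-\hat rT}\gamma,\qquad
\varrho=1-\frac{\hat rT+\gamma-1}{\mu T(\hat rT+\gamma-1)+\gamma},\qquad
\hat r=\frac{2\tau r}{\hat q},
\]
where $T$ is the positive root of $T(\hat rT+\gamma-1)=1-\hat rT$. We show that $\mathcal F$ has exactly one critical point with $\hat q>0$, and that it gives \eqref{eq:star}.

The equation for $T$ says $T=\vartheta/(1-\vartheta)$. Hence $0<\vartheta<\min(1,1/\gamma)$ and
\[
\hat r\vartheta=(1-\vartheta)(1-\gamma\vartheta),\qquad \frac1\varrho=\frac{\mu+1/\vartheta}{1+\mu}.
\]
Stationarity in $p$ and $\hat p$ gives $\hat q(1+2q)=2\tau$ and $q\hat q=\vartheta$. So $\hat q=2(\tau-\vartheta)$, and $\vartheta$ solves \eqref{eq:cubic}. Thus $\vartheta=\theta$, $\varrho=\rho$ and $q=q^*$. Stationarity in $m$ and $\hat m$ gives $-\hat m/\hat q=\lambda(1-\lambda m)=m/\rho$, so $m=m^*$. Stationarity in $q$ and $\hat q$ gives $\hat p=-\hat q^2R/\tau$ and
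\[
p=\frac{m^2}{\varrho^2}\,\frac{d(\hat r\varrho)}{d\hat r}+\frac R\tau\,\frac{d(\hat r\vartheta)}{d\hat r}.
\]
From $d\hat r/d\vartheta=-(1-\gamma\vartheta^2)/\vartheta^2$ we get $d(\hat r\vartheta)/d\hat r=\theta^2(1+\eta)$. For any function $f$ of $\hat r$, the expression $f^{-2}\,d(\hat rf)/d\hat r=1/f-\hat r\,d(1/f)/d\hat r$ is linear in $1/f$. Therefore $\varrho^{-2}\,d(\hat r\varrho)/d\hat r=(\mu+1+\eta)/(1+\mu)$. The equation for $p$ is now \eqref{eq:p} with equality, so $p=p^*$.

\section{Exactly zero regularization}\label{app:zero}

In \eqref{eq:ridgeless}, as in the derivations of \cite{shi}, the limit $r\downarrow0$ follows the limit $N\to\infty$. One may also set $r=0$ from the start.

\begin{proposition}
Let $\gamma\tau>1$ and $w=\Phi^+Py$, where $\Phi^+$ is the pseudoinverse. In all four ensembles, the risks and the accuracy converge in probability to the values in Theorem~\ref{thm} with $\theta=1/\gamma$.
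\end{proposition}

\begin{proof}
It suffices to treat deterministic sets $S$ with $\av{sy}\to0$. We first show that the least singular values of $\Phi$ and $\Phi'$ exceed a positive constant outside an event of exponentially small probability.

Apply the relation $\theta_N\approx\theta$ to an auxiliary feature matrix $\tilde X$ with $N$ columns. Its limit tends to $\tau$ as $r\downarrow0$, so for a small fixed $r$ it equals $1/\gamma+5c_0$ with $c_0>0$. A singular value $\varsigma$ of $PA\tilde X$ contributes $\varsigma^2/(\varsigma^2+\varepsilon)$ to $N\theta_N$. Hence, with probability tending to one, at least $(1/\gamma+3c_0)N$ of them exceed $\sqrt{c_0\varepsilon}$, and also $\|\tilde X\|\le C$. The number $J$ of singular values of $PA$ above a suitable constant $c_1>0$ is then at least $(1/\gamma+3c_0)N$.

Now $J$ is a function of the $N$ independent blocks $\{A_{jk},A_{kj}:k\le j\}$. Changing one block is a perturbation of rank at most two, and so changes $J$ by at most two. The bounded differences inequality \cite{mcd} gives $\mathbb P(|J-\E J|\ge vN)\le2e^{-v^2N/2}$. So outside an exponentially unlikely event, both $PA$ and its rank-two perturbation $P'A'$ have at least $(1/\gamma+c_0)N$ singular values above $c_1$.

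Let the rows of $U$ be the corresponding right singular vectors of $PA$. Then $|\Phi f|\ge c_1|UXf|$ for all $f$. Given $A$, the columns of $UX$ are independent centered Gaussians with a common covariance at least $I/F$. The Gaussian singular value bound proves the claim for $\Phi$. The same argument applies to $\Phi'=P'A'X$.

Next run Section~\ref{sec:proof} with $\varepsilon=1/N$. The norms $\|Q\|$ and $\|Q'\|$ are always at most $N$. By \eqref{eq:H} and the claim, they are at most $C$ outside an exponentially unlikely event, so they can be treated exactly like $\|X\|$ in Lemma~\ref{lem:bound}. The identity $\varepsilon g=1-N\theta_N/F$ gives $\theta_N\approx1/\gamma$, a root of \eqref{eq:cubic} with $r=0$. The remaining steps need only $0<\theta<\tau$, $\gamma\theta^2<1$ and $\omega<1$, which still hold.

Finally, on the good event, passing from $\varepsilon=1/N$ to $\varepsilon=0$ changes $w$ by at most $C/\sqrt N$ in norm. Since $\|A\|/\sqrt N\approx0$, the change in $h$ tends to zero in probability. The limits of the averages of $\psi(y_ih_i)$ are therefore unchanged.
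\end{proof}

For binary graphs one cannot ask for the expected test risk to converge at $r=0$. With positive probability $A$ is diagonal and supported on a set $S_0$ of $F$ training nodes and one test node $j$. Then $h_j=x_j\T X_{S_0}^{-1}y_{S_0}$. This has a simple pole along $\det X_{S_0}=0$, and so has infinite second moment.

\section{Self-loops}\label{app:loop}

Shi et al.\ also study the filter $A+cI$ on directed graphs, through a saddle point in twelve variables. Node deletion again leaves a single scalar equation. Let $\xi\in(0,1)$ solve
\begin{equation}\label{eq:xi}
\tau r\,\xi=(1-\xi)(\tau-\theta)(1-\gamma\theta),\qquad \theta=\xi+c^2\xi(1-\xi)<\min(\tau,1/\gamma).
\end{equation}
As a function of $\xi\in[0,1]$, $\theta$ is concave and runs from $0$ to $1$. So the constraint defines an interval starting at $0$ on which $\theta$ increases. As for \eqref{eq:cubic}, there is a unique root. It is simple, and hence smooth in $r$. Put
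\[
\Lambda=(\lambda+c)^2\frac{(1+\mu)\xi}{1+\mu\xi}-c^2\xi,\qquad L(r)=\frac{1-\theta/\tau}{1+\Lambda}.
\]
Here $1+\Lambda>0$, because $\theta<1$ forces $c^2\xi<1$.

\begin{proposition}
Let $r>0$ and $c\ne0$. For the filter $A+cI$ in either directed ensemble, the risks and the accuracy converge in every $L^k$ to
\[
R_{\rm train}=L-r\frac{dL}{dr},\qquad R_{\rm test}=\frac{R_{\rm train}}{(1-\theta/\tau)^2},\qquad
\mathrm{ACC}=\frac12\Big(1+\erf\frac{\Lambda}{\sqrt{2((1+\Lambda)^2R_{\rm test}-1)}}\Big).
\]
\end{proposition}

\begin{proof}
Replace $A$ by $A+cI$ in the definitions of Section~\ref{sec:proof}. Lemmas~\ref{lem:forms}--\ref{lem:avg} and \eqref{eq:table} are unchanged, since they need only a bounded diagonal. Also $\|A+cI\|/\sqrt N\approx0$. Now $\iota=0$ and $|\phi-\phi_0-cx|\approx0$, where $\phi_0=(X')\T a$. Pairing \eqref{eq:res} with $x,b,\phi_0,\delta$ gives
\begin{align*}
[x]&\approx[x]'+g[b]+s_icg[\delta], & [b]&\approx[b]'-\nu[x],\\
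{}[\delta]&\approx[\delta]'-s_i([\phi_0]+c[x]), & [\phi_0]&\approx[\phi_0]'+s_i\chi[\delta].
\end{align*}

Put $\hat g=g/(1+g\nu)$ and $\xi_N=\nu\hat g\in[0,1)$. The choices $f=s_i\delta$ and $f=x$ give, after averaging,
\[
\nu(1+\chi+c^2\hat g)\approx\tau,\qquad \chi\approx\hat g-c^2\nu\hat g^2 .
\]
Hence $\theta_N\approx\xi_N+c^2\xi_N(1-\xi_N)$. Multiplying the identity $\xi_N=g\nu(1-\xi_N)$ by $\varepsilon$ gives the first equation of \eqref{eq:xi} up to $\approx$. So $\xi_N\approx\xi$, and we again replace the traces by their limits.

The choice $f=Py$ gives
\[
\sigma_i\approx\hat\sigma+c\hat ge_i,\qquad e_i\approx s_i\frac\nu\tau(y_i-\hat h),\qquad (1-s_i)h_i\approx(1-s_i)\hat h,
\]
where $\hat\sigma=(1-\xi)(\sigma^\circ+gv^\circ)$ and $\hat h=h^\circ+c\hat\sigma$. All three fields are now conditionally independent. Lemma~\ref{lem:avg} gives $\av\sigma\approx\hat g(\tilde\beta+c\av e)$ and $\av e\approx-\nu(\beta+c\hat g\tilde\beta)$, so the intercepts vanish as before. It then gives
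\[
m\approx\frac{(1-\xi)\mu}{1+\mu}m+\hat g(\lambda+c)\ell,\qquad
\E_i\,y_i\hat h\approx(\lambda+c)m-c^2\hat g\ell\approx\frac{\Lambda\ell}\nu,\qquad
\ell\approx\nu-\Lambda\ell .
\]

The minimum of the loss \eqref{eq:loss} equals $N\ell/M$, and so is $\approx L(r)$. This minimum is concave in $r$ with derivative $n$. Bounding $n$ between difference quotients gives $n\approx dL/dr$, and the formula for the training risk follows.

By \eqref{eq:table}, $\E_i(y_i-\hat h)^2$ is $\approx$ a stable variable that does not depend on $i$. Lemma~\ref{lem:avg} with $\psi_i=e_i^2$ shows that this variable is $\approx(\tau/\nu)^2R_{\rm train}=R_{\rm test}$. Thus $y_i\hat h$ has limiting conditional mean $\Lambda/(1+\Lambda)$ and variance $R_{\rm test}-(1+\Lambda)^{-2}$. The variance is positive, because $v^\circ$ alone contributes $c^2\hat g^2\av{e^2}\ge c^2\hat g^2\ell^2$. After splitting the Gaussian $\sigma^\circ$ into $N$ independent, identically distributed pieces, $\hat h$ is a sum of conditionally independent terms whose centered third absolute moments have sum $\approx0$. The last subsection of Section~\ref{sec:proof} now applies with $\hat h$ in place of $h^\circ$.
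\end{proof}

\end{document}
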